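# The Approximation Threshold of Best Interval Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Interval Approximation (BIA) asks for one interval per vertex of a signed graph, so that positive edges join overlapping intervals and negative edges join disjoint ones. Half of the edges can always be satisfied, and it has been open whether a nontrivial approximation exists when the graph is not complete. We determine the approximation threshold up to a constant factor in the gain over one half. For fixed $k\ge3$ and $\Delta$, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the best polynomial-time ratio with $k$ distinct intervals on graphs of maximum degree $\Delta$ is
$$\frac12+\Theta\Big(\frac1{\log k}+\frac1{\sqrt\Delta}\Big).$$
The hardness holds even if $k$ intervals satisfy *every* edge and the algorithm may use any number of intervals. Under the same assumption, general BIA therefore has no constant approximation ratio above $1/2$, even on satisfiable instances. The matching algorithm uses three intervals and gives ratio $1/2+\Omega(1/\log n)$ for general BIA. Our reduction starts from the recent Unique Games Theorem, and removes its completeness error while keeping the number of intervals bounded.

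**Keywords:** Best Interval Approximation · Signed graphs · Interval graphs · Hardness of approximation · Perfect completeness · Correlation clustering

## 1 Introduction

Interactions in a social network can be friendly or hostile, and a signed graph records both kinds. Correlation Clustering [4] explains the signs by dividing the users into camps. Blohm, Chen, Gionis and Neumann [6] proposed a finer explanation: each user accepts a range of opinions, and two users get along when their ranges meet.

*Problem 1 (Best Interval Approximation [6]).* For a signed graph $G=(V,E^+\cup E^-)$, find an assignment $\mathcal I$ of intervals $I_v\subseteq\mathbb R$ to the vertices that maximises
$$\mathsf{agree}(G,\mathcal I)=\sum_{\{u,v\}\in E^+}\mathbb 1(I_u\cap I_v\ne\emptyset)+\sum_{\{u,v\}\in E^-}\mathbb 1(I_u\cap I_v=\emptyset).$$

On complete graphs, BIA has a polynomial-time approximation scheme (PTAS) [6,7]. Observed networks are sparse, however, and for them the guarantee in [7] is the trivial ratio $1/2$. That paper closes by asking whether a nontrivial approximation exists on general graphs. For Correlation Clustering, the corresponding ratio is at least $0.7666$ [23], so one might hope for a similar constant.

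We show that the additional expressiveness of intervals rules this out, and we quantify what remains possible.

- Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm satisfies a $(1/2+\varepsilon)$-fraction of the edges for a fixed $\varepsilon>0$, even if the input has an error-free interval representation.
- Under the same assumption, the best ratio for $k$ distinct intervals and maximum degree $\Delta$ is $1/2+\Theta(1/\log k+1/\sqrt\Delta)$. This holds both for all instances and for satisfiable instances.
- The hardness persists, with a larger constant, if the algorithm may return a geometric model of any fixed dimension, such as boxes or balls. Conversely, a deterministic algorithm attains the optimal order of gain with three intervals.

Section 3 presents the hardness result, and Section 4 gives the matching algorithm.

*Remark 1.* The hardness results use the Unique Games Theorem, proved in a 2026 preprint [22], as a black box. Without that preprint, they hold under the Unique Games Conjecture [16]. The algorithmic results need no assumption.

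## 2 Background

We fix notation, state the hardness result from which we start, and discuss the closest earlier work.

### 2.1 Preliminaries

Signed graphs are simple and unweighted, and $E=E^+\cup E^-$. We write $I_v=[\ell_v,r_v]$ and $[R]=\{1,\dots,R\}$. Logarithms are binary unless a base is given.

Our intermediate objects are *weighted bipartite graphs*. Such a graph is a finite probability space of edges, each with a left and a right end. Parallel edges are allowed, and every vertex has positive probability. A *unique game* is a weighted bipartite graph in which each edge $(w,u)$ carries a permutation $\pi$ of $[R]$. A labelling of the vertices by $[R]$ satisfies the edge if $\pi$ maps the label of $w$ to that of $u$. The *value* of the game is the largest probability of the satisfied edges.

**Theorem 1 (Unique Games Theorem [22]).** *For all $\eta,\delta\in(0,1/2)$ there are $R$ and a polynomial-time reduction from 3SAT to bipartite unique games on $[R]$ with uniform edge weights. Satisfiable formulas give value at least $1-\eta$, and unsatisfiable formulas give value at most $\delta$.*

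### 2.2 Best Interval Approximation

Let $\mathsf{OPT}(G)$ be the maximum agreement. In *fixed-$k$* BIA at most $k$ distinct intervals are allowed, and the maximum is $\mathsf{OPT}_k(G)$. We abbreviate
$$\psi(k,\Delta)=\frac1{\log k}+\frac1{\sqrt\Delta}.$$

Our hardness result covers a wider class of solutions. An *$s$-model* for a bipartite signed graph with sides $A,B$ consists of real $A\times B$ matrices $M_1,\dots,M_s$ of rank at most $s$ and a function $\Phi:\{-,0,+\}^s\to\{-,+\}$. It agrees with an edge $\{a,b\}$ if the sign of that edge is
$$\Phi(\operatorname{sgn}M_1(a,b),\dots,\operatorname{sgn}M_s(a,b)).$$
Every interval assignment is a $2$-model, through the matrices $r_a-\ell_b$ and $r_b-\ell_a$. Intersections of boxes or balls, and thresholded inner products, are $s$-models for an $s$ that depends only on the dimension.

### 2.3 Related Work

Deciding whether $\mathsf{OPT}(G)=|E|$ is the Interval Sandwich problem, which is NP-complete [11]. Accordingly, the number of *disagreements* cannot be approximated within any constant factor [6]. These results give no approximation gap for the number of agreements.

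The closest earlier results concern orderings. Guruswami, Håstad, Manokaran, Raghavendra and Charikar [12] reduce Unique Games to beating a random ordering, for Maximum Acyclic Subgraph and for every other ordering constraint. Arvanitakis, Chatziafratis and Luo [2] transfer this to triplet embeddings. These reductions produce *almost* satisfiable instances. The distinction matters: a satisfiable instance of Maximum Acyclic Subgraph is solved by topological sorting, and many NP-hard ordering problems have nontrivial approximations when they are satisfiable [18]. See [3] for NP-hardness results on ordering problems. For binary constraints over a fixed finite domain, some gain over a random assignment is always possible [13].

We borrow several ideas. Comparing points at many scales underlies the constructions in [8,12], and our algorithm adapts the cut-norm argument of Charikar, Makarychev and Makarychev [8]. The long-code reduction and its decoding follow [17]. Random sampling is a standard way to reduce degrees [24] and to raise the girth [9], and gains of order $1/\sqrt\Delta$ are familiar from [5]. The Lipschitz map in Lemma 5 is inspired by optimal maps between trees in geometric group theory [10]. The main new step is the passage from almost satisfiable games to exactly satisfiable instances with boundedly many intervals (Lemmas 1, 5 and 6).

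## 3 Hardness on Satisfiable Instances

Our main result is the following gap reduction.

**Theorem 2.** *For every $s\ge2$ there is a constant $C_s$ with the following property. For all fixed integers $k,\Delta\ge C_s$, a randomised polynomial-time reduction maps each 3SAT formula to a bipartite signed graph $G$ of maximum degree at most $\Delta$. With probability at least $4/5$, the graph has at least one edge and:*

1. *if the formula is satisfiable, then $\mathsf{OPT}_k(G)=|E|$;*
2. *if it is unsatisfiable, then every $s$-model, and hence every interval assignment, agrees with at most $\big(\tfrac12+C_s\psi(k,\Delta)\big)|E|$ edges.*

*Proof (sketch).* We first change the unique game so that its violated edges can be blamed on their ends, with no vertex blamed for more than a tiny fraction of its edges (Lemma 1). We compose this game with a gadget of intervals and points (Lemma 2). The positive and negative edges of the gadget have the same marginals and differ by $O(1/\log k)$ in operator norm. If the game has small value, then no model of bounded VC dimension gains more than $O(1/\log k)$ over one half (Lemma 4). Sampling down to degree $\Delta$ adds $O(1/\sqrt\Delta)$ to this bound for $s$-models.

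If the formula is satisfiable, the intended solution still violates some sampled edges. The blame structure ensures that they are sparse on *every* long path. Working in the universal cover, we rearrange them until every short path contains at most two (Lemma 5). The required inequalities between positions then have no long chains, so they can all be met with $k$ intervals (Lemma 6). The full proof is in Appendix A.

## 4 A Matching Algorithm

Three intervals suffice to match Theorem 2.

**Theorem 3.** *There are a constant $c>0$ and a deterministic polynomial-time algorithm that, given any signed graph $G$, returns an assignment $\mathcal I$ with at most three distinct intervals such that, for all $k\ge2$,*
$$\mathsf{agree}(G,\mathcal I)\ge\frac{|E|}2+c\cdot\max\Big\{\frac{\mathsf{OPT}_k(G)-|E|/2}{\log k},\ \sum_{v\in V}\sqrt{\deg(v)}\Big\}.$$

*Proof.* Let $W$ be the signed adjacency matrix, and let $\|W\|_\square=\max_{S,T\subseteq V}|\mathbf 1_S^\top W\mathbf 1_T|$ be its cut norm. Note that $|x^\top Wy|\le4\|W\|_\square$ for $x,y\in\{-1,0,1\}^V$. Let $w(S)$ be the sum of the signs of the edges inside $S$. The *advantage* of an assignment is
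$$\mathsf{agree}(G,\mathcal I)-\frac{|E|}2=\sum_{\{u,v\}\in E}W_{uv}\Big(\mathbb 1(I_u\cap I_v\neq\emptyset)-\frac12\Big)=\frac{w(V)}2-\sum_{u,v\in V}W_{uv}\mathbb 1(r_u<\ell_v).$$

*The algorithm.* The deterministic algorithm of Alon and Naor [1] finds $S,T$ with $|\mathbf 1_S^\top W\mathbf 1_T|=\Omega(\|W\|_\square)$. Since
$$\mathbf 1_S^\top W\mathbf 1_T=w(S\cup T)+w(S\cap T)-w(S\setminus T)-w(T\setminus S),$$
we obtain a set $U$ with $|w(U)|=\Omega(\|W\|_\square)$. Consider three random assignments, in which all choices are uniform and independent.

(i) Each vertex chooses one of three disjoint intervals.

(ii) There are two disjoint intervals. The vertices of $U$ take the first, and every other vertex chooses one of the two.

(iii) Each vertex of $U$ chooses one of two disjoint intervals. All other vertices take a third interval containing both.

Their expected advantages are $-w(V)/6$, $w(U)/2$ and $(w(V)-w(U))/2$. If $\Gamma$ is the largest of these, then $w(U)\le2\Gamma$ and $-w(U)\le2\Gamma+6\Gamma$. Hence $\Gamma\ge|w(U)|/8$. The method of conditional expectations gives an assignment with advantage $\Omega(\|W\|_\square)$.

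*Comparison with $k$ intervals.* Replace the endpoints in an optimal assignment by their ranks, written with $L=\lceil\log2k\rceil$ bits. Then $r_u<\ell_v$ exactly when, for some $j$, the two ranks share their first $j-1$ bits and continue with $0$ and $1$, respectively. This $j$ is unique. For fixed $j$, these pairs form rectangles $S_i\times T_i$, one per prefix, with the $S_i$ disjoint and the $T_i$ disjoint. For independent uniform signs $\epsilon_i$,
$$\Big|\sum_i\mathbf 1_{S_i}^\top W\mathbf 1_{T_i}\Big|=\Big|\mathbb E\,\Big(\sum_i\epsilon_i\mathbf 1_{S_i}\Big)^{\!\top}W\Big(\sum_i\epsilon_i\mathbf 1_{T_i}\Big)\Big|\le4\|W\|_\square.$$
Thus $\mathsf{OPT}_k(G)-|E|/2\le(4L+1)\|W\|_\square$.

*Comparison with the degrees.* For a uniform sign vector $\epsilon$, Khintchine's inequality gives $4\|W\|_\square\ge\mathbb E\|W\epsilon\|_1\ge\sum_v\sqrt{\deg(v)/2}$. □

**Corollary 1 (Approximation threshold).** *There are absolute constants $c,C>0$ such that the following hold for all fixed $k\ge3$ and $\Delta\ge1$, on graphs of maximum degree at most $\Delta$.*

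1. *Fixed-$k$ BIA has a polynomial-time $(1/2+c\,\psi(k,\Delta))$-approximation.*
2. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, it has no randomised polynomial-time $(1/2+C\psi(k,\Delta))$-approximation, even if $\mathsf{OPT}_k(G)=|E|$ and the output may use any number of intervals.*

*General BIA on $n$ vertices has a polynomial-time $(1/2+c/\log n)$-approximation. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, it has no polynomial-time $(1/2+\varepsilon)$-approximation for any fixed $\varepsilon>0$, even on satisfiable instances.*

*Proof.* For $t\in[0,1]$ we have $|E|/2+t(\mathsf{OPT}_k-|E|/2)\ge\frac{1+t}2\mathsf{OPT}_k$. Also $\sum_v\sqrt{\deg(v)}\ge2|E|/\sqrt\Delta$ and $\mathsf{OPT}=\mathsf{OPT}_n$. So Theorem 3 gives the algorithmic claims.

The hardness claims follow from Theorem 2 with $s=2$. If $k$ or $\Delta$ is below $C_2$, then the second item is vacuous for large $C$, since the ratio exceeds $1$. □

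## 5 Conclusion

On general signed graphs, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the trivial ratio $1/2$ is the best constant for BIA. With $k$ intervals and unbounded degree, the achievable gain is of order $1/\log k$. The obstacle is already present in noise-free data. Stronger guarantees for heuristics such as those of [6,7] must therefore use further structure of the input.

Three questions remain. Can the reduction be derandomised? Is the gain $1/\log n$ optimal when the number of intervals grows with $n$? What is the exact threshold for the small values of $k$ used in practice?

## A Omitted proofs from Section 3

### A.1 Standard tools

**Fact 1 ([14]; [25, Section 8.3]).** *Let $\mathcal F$ be a family of subsets of a finite set, of VC dimension at most $d$, where $d\ge1$. Let $\nu$ be a probability measure on that set.*

*(a) For each $\delta\in(0,1]$ there is a $\delta$-net of size $O_d(\delta^{-d})$, that is, a subfamily containing, for each $S\in\mathcal F$, a set $S'$ with $\nu(S\triangle S')\le\delta$.*

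*(b) For any points $b_1,\dots,b_m$ and independent uniform signs $\epsilon_i$, we have $\mathbb E\max_{S\in\mathcal F}|\frac1m\sum_i\epsilon_i\mathbf 1_S(b_i)|=O(\sqrt{d/m})$. For independent $b_i\sim\nu$, we have $\mathbb E\max_{S\in\mathcal F}|\frac1m\sum_i\mathbf 1_S(b_i)-\nu(S)|=O(\sqrt{d/m})$.*

By the Sauer–Shelah lemma, the symmetric differences of two members of $\mathcal F$ form a family of VC dimension $O(d)$.

**Fact 2 ([19, Theorem 6.2.1]).** *For $p\ge v\ge2$, any $p$ real polynomials of degree at most $2$ in $v$ variables attain at most $(100p/v)^v$ sign patterns in $\{-,0,+\}^p$.*

Let $\Omega$ be a finite probability space of full support, and let $1,\chi_1,\chi_2,\dots$ be an orthonormal basis of $L^2(\Omega)$. Each $f:\Omega^R\to\mathbb R$ is a unique polynomial $\tilde f$ in the vectors $\chi(y_1),\dots,\chi(y_R)$ that is affine in each vector. Its part of degree at most $J$ is $f^{\le J}$. The influence $\mathrm{Inf}_i(f)$ is the sum of the squared coefficients of the monomials involving coordinate $i$. The noise operator $\mathsf N_\rho$ keeps each coordinate with probability $\rho$ and resamples it otherwise. It multiplies the part of degree $j$ by $\rho^j$.

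**Fact 3 (Hypercontractivity [21, Chapter 10]).** *For every $\Omega$ and $q>2$, all sufficiently small $\rho>0$ satisfy $\|\mathsf N_\rho f\|_q\le\|f\|_2$ for all $R$ and $f$.*

**Fact 4 (Invariance [20]; [15, Section 3]).** *For every $\Omega$, $J$, $p$ and $\varepsilon>0$ there is $\tau>0$ with the following property. Let $f=(f_1,\dots,f_p)$ be functions on $\Omega^R$ of degree at most $J$ and $L^2$-norm at most $1$, with all influences at most $\tau$. Let $Y$ be a standard Gaussian input to $\tilde f$. Then $|\mathbb E\,\Xi(f)-\mathbb E\,\Xi(\tilde f(Y))|\le\varepsilon$ for every $1$-Lipschitz $\Xi:\mathbb R^p\to\mathbb R$.*

### A.2 Unique games with light violations

A set of edges in a weighted bipartite graph is *$\kappa$-light* if each of its edges can be blamed on one end so that, for every vertex $v$,
$$\Pr[e\text{ is blamed on }v\mid v\text{ is an end of }e]\le\kappa .$$
Lightness passes to subsets, and the parameters add under unions.

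**Lemma 1.** *For all $\kappa,\delta\in(0,1/2)$ there is a polynomial-time reduction from 3SAT to unique games over a fixed alphabet with the following properties. For satisfiable formulas, some labelling violates only a $\kappa$-light set of edges. For unsatisfiable formulas, the value is at most $\delta$. The edge probabilities have a polynomially bounded common denominator.*

*Proof.* Choose a positive rational $\zeta\le\kappa/3$, an integer $t$ with $(1-\zeta/2)^t\le\kappa/3$, and an integer $q\ge18t/\kappa$. Put $\Lambda=4^q+1$. Apply Theorem 1 with soundness $\delta/t$, and with $\eta$ so small that $2\eta q(1+q)^\Lambda\le1/2$. We transform the resulting game twice.

*First transformation.* The new vertices are pairs $(v,z)$ with $z\in\mathbb Z_\Lambda$. Sample an original edge $(w,u,\pi)$, a uniform $z$ and a uniform $i\in[q]$. Join $(w,z)$ to $(u,z+4^i)$ with permutation $\pi$. Fixing $z$ and $i$ shows that the value does not increase.

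Suppose that an original labelling has value at least $1-\eta$, and give $(v,z)$ the label of $v$. Let $B_0$ consist of the original vertices at which more than a $1/q$-fraction of the edges are violated. Obtain $B_{j+1}$ from $B_j$ by adding the vertices that send more than a $1/q$-fraction of their edges to $B_j$. Measure a vertex set by the sum of its left and right probabilities. By Markov's inequality, $B_j$ has measure at most $2\eta q(1+q)^j$.

Let $h(v)$ be the least $j<\Lambda$ with $v\in B_j$, or $\Lambda$ if there is none. Call $(v,z)$ *good* if $z\in H_v:=\{0,\dots,h(v)-1\}$. On each side, the good vertices have probability at least $1/2$.

Let $F_0$ be the set of edges that have a good end and that are violated or also have a non-good end. We claim that $F_0$ is $(6/q)$-light. There are three cases.

1. The edge is violated. Blame a good end. That end lies over a vertex outside $B_0$, so this case contributes at most $1/q$.
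2. We have $|h(w)-h(u)|\ge2$. Blame the end over the vertex $v$ with larger $h$. Then $v\notin B_{h(v)-1}$, while the other vertex is in $B_{h(v)-2}$. This contributes at most $1/q$.
3. We have $|h(w)-h(u)|\le1$ and exactly one end is good. Then either $z+4^i\in H_w\triangle H_u$, or exactly one of $z$ and $z+4^i$ lies in $H_w$. Put $C(v)=\{0,h(v)-1,h(v),h(v)+1\}\subseteq\mathbb Z_\Lambda$. In both situations the arc $z,z+1,\dots,z+4^i$ contains a point of $C(w)\cap C(u)$. Blame an end whose distance to this point along the arc lies in $[4^i/2,4^i]$. For a fixed vertex, each of its four points determines at most one such $i$. This contributes at most $4/q$.

*Second transformation.* The vertices are now $t$-tuples of vertices from one side of the previous game, and the alphabet is $[t]\times[R]$. An edge has $t$ independent blocks. With probability $1-\zeta$, a block is a random edge of the previous game. Otherwise it is *refreshed*: its ends are drawn independently from the two marginals, and its permutation is uniformly random. The edge carries the permutation $(j,i)\mapsto(j,\pi_j(i))$, where $\pi_j$ belongs to block $j$. Sampling an edge uses a constant number of original edges and rational coins, which gives the claim on denominators.

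For soundness, a satisfied edge has both labels in the same block $j$. Condition on all other blocks. The edge is then satisfied through block $j$ with probability at most $(1-\zeta)\delta/t+\zeta/R$. This is at most $\delta/t$, since every game on $[R]$ has value at least $1/R$. Summing over $j$ gives value at most $\delta$.

For completeness, label each tuple by its first good block and the label in that block. Tuples without a good block are labelled arbitrarily. Consider the edges for which

- some unrefreshed block lies in $F_0$, or
- the first good block of one end is refreshed, or
- the right end has no good block.

These three sets are light with parameters $6t/q$, $\zeta$ and $(1-\zeta/2)^t$, where we blame the last set on its left ends. Their union is therefore $\kappa$-light.

For any other edge, let $j$ be the first block that is good at either end. It is unrefreshed and not in $F_0$. Hence it is good at both ends and satisfied. Both ends use block $j$, so the edge is satisfied. □

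### A.3 The interval gadget

For a distribution $\mu_\sigma$ of pairs $(x,y)$, write $T_\sigma\phi(x)=\mathbb E_{\mu_\sigma}[\phi(y)\mid x]$.

**Lemma 2.** *There is an absolute constant $c_1$ such that the following holds for every integer $K\ge1$. There are a finite indexed family $\Omega_A$ of intervals or half-lines, a set $\Omega_B$ of $N=(2K+3)2^{K+1}$ points, and rational distributions $\mu_+,\mu_-$ on $\Omega_A\times\Omega_B$, such that:*

*(a) $y\in x$ on the support of $\mu_+$, and $y\notin x$ on the support of $\mu_-$;*

*(b) $\mu_+$ and $\mu_-$ have the same marginals $\alpha,\beta$, and these have full support;*

*(c) writing $T_\pm=T_0\pm T_1$, we have $\|T_1\phi\|_2\le(c_1/K)\|\phi\|_2$ for all $\phi$, and $\|T_0\phi\|_2^2\le\frac34\|\phi\|_2^2$ whenever $\mathbb E_\beta\phi=0$.*

*Proof.* *One endpoint.* For $|j|\le K+1$, let $Q_j$ be the set of integers in $[2^{K+1}j,2^{K+1}(j+1))$. Choose $j\in\{-K,\dots,K\}$ with probability proportional to $2^{-|j|}$, a uniform odd $\xi\in Q_j$, and a uniform sign $\epsilon$. Then choose an even number $y$ as follows.

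- With probability $2^{-K}$, take a uniform even $y\in Q_{\epsilon(K+1)}$.
- Otherwise take $y=\xi+\epsilon i$, where $i\in\{1,3,\dots,2^{K+1}-1\}$ has probability $1/(Hi)$. Here $H=\sum_i1/i\ge K/3$.

In both cases $\epsilon$ is the sign of $y-\xi$. Put $\mathsf M\phi(\xi)=\mathbb E[\phi(y)\mid\xi]$ and $\mathsf D\phi(\xi)=\mathbb E[\epsilon\phi(y)\mid\xi]$. We claim that
$$\|\mathsf D\phi\|_2\le(c_1/K)\|\phi\|_2.\tag{1}$$

Let $m_j$ be the average of $\phi^2$ over the even numbers in $Q_j$. On one side of any even $y\in Q_j$ lie at least half of the odd numbers in $Q_j$. Their reciprocal distances to $y$ sum to at least $H/2$. So for $|j|\le K$ we have $\Pr[y\mid j]\ge2^{-K}/8$. The first rule supplies the mass of the two outer blocks, and we get
$$\|\phi\|_2^2=\Omega\Big(\sum_{|j|\le K+1}2^{-|j|}m_j\Big).\tag{2}$$

Let $\bar\phi_j$ be the average of $\phi$ over the even numbers in $Q_j$. Then
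$$\mathsf D\phi(\xi)=\frac{1-2^{-K}}{2H}\sum_i\frac{\phi(\xi+i)-\phi(\xi-i)}i+2^{-K-1}\big(\bar\phi_{K+1}-\bar\phi_{-K-1}\big).$$
The sum is a convolution whose Fourier multiplier has modulus $2|\sum_i\sin(i\vartheta)/i|$. These are partial Fourier sums of a square wave, so they are bounded by an absolute constant. For $\xi\in Q_j$, the convolution reads only $Q_{j-1}\cup Q_j\cup Q_{j+1}$. By Parseval's identity, the first term therefore has mean square $O(K^{-2})(m_{j-1}+m_j+m_{j+1})$ given $j$. The square of the second term is at most $4^{-K}(m_{K+1}+m_{-K-1})$. Averaging over $j$ and using (2) proves (1).

*Two endpoints.* Place two copies of $\bigcup_jQ_j$ on the line, with the second to the right of the first. Let $\Omega_B$ consist of the even numbers of both copies. Draw independent thresholds $\xi_1,\xi_2$ as above, one in each copy. They cut the line into a left, a middle and a right piece. An element of $\Omega_A$ is one of these pieces, indexed by $(\xi_1,\xi_2)$.

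Choose $i\in\{1,2\}$ uniformly, and draw $\epsilon$ and $y$ from $\xi_i$ in copy $i$. Of the two pieces that meet at $\xi_i$, the distribution $\mu_+$ takes the one containing $y$, and $\mu_-$ takes the other. This gives (a). Under both distributions, the three pieces have probabilities $\frac14,\frac12,\frac14$, independently of the thresholds. This gives (b).

Let $\phi_1,\phi_2$ be the restrictions of $\phi$ to the two copies. On the left piece, $T_\pm\phi=\mathsf M\phi_1(\xi_1)\mp\mathsf D\phi_1(\xi_1)$. On the right piece, $T_\pm\phi=\mathsf M\phi_2(\xi_2)\pm\mathsf D\phi_2(\xi_2)$. On the middle piece it is the average of these two values. Hence $\|T_1\phi\|_2^2\le\frac12(\|\mathsf D\phi_1\|_2^2+\|\mathsf D\phi_2\|_2^2)$, and (1) applies. If $\phi$ has mean zero, then $\mathbb E\phi_1=-\mathbb E\phi_2$. Since $\xi_1$ and $\xi_2$ are independent,
$$\|T_0\phi\|_2^2=\tfrac38\big(\|\mathsf M\phi_1\|_2^2+\|\mathsf M\phi_2\|_2^2\big)+\tfrac14\,\mathbb E\phi_1\,\mathbb E\phi_2\le\tfrac34\|\phi\|_2^2.\qquad\square$$

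### A.4 The weighted instance and its soundness

Fix a rational $\gamma\in(0,1)$. Put $\nu=\alpha\times\beta$ and $\hat\mu_\sigma=(1-\gamma)\mu_\sigma+\gamma\nu$. Given a unique game on $[R]$, we define a weighted signed bipartite graph $\mathcal G$.

Its left side $A$ consists of the pairs $(w,x)$, where $w$ is a left vertex of the game and $x\in\Omega_A^R$. Its right side $B$ consists of the pairs $(u,y)$, where $u$ is a right vertex and $y\in\Omega_B^R$. To sample an edge, draw a game edge $(w,u,\pi)$, a uniform sign $\sigma$, and $(x,y)\sim\hat\mu_\sigma^R$. Join $a=(w,x)$ to $b=(u,y^\pi)$ with sign $\sigma$, where $y^\pi_{\pi(i)}=y_i$.

Suppose that a model predicts a positive sign exactly when $b\in S_a$. Its agreement probability is then $\frac12+\mathbb E[\sigma\mathbf 1_{S_a}(b)]$. The next lemma will let us replace the sets $S_a$ by boundedly many sets for each $w$.

**Lemma 3.** *For every $d\ge1$ there are $C,c>0$, depending only on $d,K,\gamma$, with the following property. If the rows $X_x=\{y:(x,y)\in X\}$ of a set $X\subseteq\Omega_A^R\times\Omega_B^R$ form a family of VC dimension at most $d$, then $\hat\mu_\sigma^R(X)\le C\,\nu^R(X)^c$ for both signs $\sigma$.*

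*Proof.* Let $q=8d$. Choose $\rho$ as in Fact 3 for $(\Omega_B,\beta)$, with $1/(\gamma\rho)$ an integer. Put $\nu_*=(1-\rho)\nu+\rho\hat\mu_\sigma$. We first show, for every $R$, that
$$\nu_*^R(X)=O_d\big(\nu^R(X)^{1/8}\big).\tag{3}$$

The conditional expectation operator $T_*$ of $\nu_*^R$ is $\mathsf N_\rho$ followed by another conditional expectation. Hence $\|T_*f\|_q\le\|f\|_2$. For any $M$ sets $S$ of $\beta^R$-measure at most $\delta$, it follows that
$$\mathbb E_x\max_ST_*\mathbf 1_S(x)\le M^{1/q}\delta^{1/2}.\tag{4}$$

Let $p=\nu^R(X)$, which we may assume to be positive. The rows of measure above $\sqrt p$ have total probability at most $\sqrt p$. For the remaining rows, choose $j_0$ with $2^{-j_0-1}<\sqrt p\le2^{-j_0}$ and put $X_x^{j_0}=\emptyset$. For $j>j_0$, let $X_x^j$ be a closest set to $X_x$ in a $2^{-j}$-net of the rows.

Since $\beta$ has full support, $X_x^j=X_x$ for large $j$. So $X_x$ is covered by the sets $X_x^j\triangle X_x^{j+1}$ with $j\ge j_0$. At level $j$ there are $O_d(4^{jd})$ such sets, each of measure at most $2^{1-j}$. By (4), they contribute $O_d(2^{j/4}2^{-j/2})$ to $\nu_*^R(X)$. Summing over $j\ge j_0$ proves (3).

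Now let $\nu_t=(1-t)\nu+t\hat\mu_\sigma$ for $t\in[0,1]$. As $\nu_t\ge\gamma\nu$, for $t\le1-\gamma\rho$ there is a distribution $\lambda_t$ with
$$\nu_t=(1-\gamma)\lambda_t+\gamma\nu,\qquad\nu_{t+\gamma\rho}=(1-\gamma)\lambda_t+\gamma\nu_*.$$
Condition on which coordinates are drawn from $\lambda_t$ and on their values. The resulting restriction of $X$ has rows of VC dimension at most $d$, so (3) applies to it. Jensen's inequality gives $\nu_{t+\gamma\rho}^R(X)=O_d(\nu_t^R(X)^{1/8})$. Iterating $1/(\gamma\rho)$ times proves the lemma. □

**Lemma 4 (Soundness).** *There is an absolute constant $c_2$ such that, for all $d\ge1$, $K\ge c_2$ and $\gamma$, there is $\delta>0$, independent of $R$, with the following property. If the game has value at most $\delta$ and $\mathcal F=\{S_a:a\in A\}$ has VC dimension at most $d$, then*
$$\mathbb E[\sigma\mathbf 1_{S_a}(b)]\le c_2\sqrt d/K.$$

*Proof.* Put $\varepsilon=1/K$. Every constant chosen below depends only on $d,K,\gamma$.

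*Step 1: passing to a net.* For a left vertex $w$ of the game, let $\beta_w$ be the law of $b$ given $w$. Let $\mathcal N_w$ be a $\delta_1$-net of $\mathcal F$ under $\beta_w$. For $a=(w,x)$, let $S'_a\in\mathcal N_w$ be closest to $S_a$.

For each game edge, consider $X=\{(x,y):(u,y^\pi)\in S_{(w,x)}\triangle S'_{(w,x)}\}$. Its rows have VC dimension $O(d)$, and the average of $\nu^R(X)$ over the game edges is at most $\delta_1$. By Lemma 3 and Jensen's inequality, we can choose $\delta_1$ so that $\Pr[b\in S_a\triangle S'_a]\le\varepsilon$. Let $p$ be the resulting bound on $|\mathcal N_w|$.

Choose $J$ with $p(1-\gamma)^J\le\varepsilon$. For fixed $w$ and $S\in\mathcal N_w$, define
$$g_S(y)=\mathbb E_{(u,\pi)\mid w}\,\mathbf 1_S(u,y^\pi),\qquad f_S=(\mathsf N_{1-\gamma}g_S)^{\le J},\qquad h_S=\tfrac12\big(T_+^{\otimes R}-T_-^{\otimes R}\big)f_S.$$
The operator of $\hat\mu_\sigma^R$ is $T_\sigma^{\otimes R}\mathsf N_{1-\gamma}$, and $\|\mathsf N_{1-\gamma}g_S-f_S\|_2\le\varepsilon/p$. Therefore
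$$\mathbb E[\sigma\mathbf 1_{S'_a}(b)\mid w]\le\mathbb E_x\max_{S\in\mathcal N_w}|h_S(x)|+\varepsilon.\tag{5}$$
Each $T_\sigma$ is a contraction that preserves constants and means. Thus $h_S$ has degree at most $J$ and norm at most $1$, and $\mathrm{Inf}_i(h_S)\le\mathrm{Inf}_i(f_S)$.

Let $\tau$ be small enough for Fact 4 on both $\Omega_A$ and $\Omega_B$. Call $w$ *influential* if $\mathrm{Inf}_i(f_S)>\tau$ for some $S\in\mathcal N_w$ and some $i$.

*Step 2: few vertices are influential.* For each right vertex $u$, take a $(\tau/8)$-net of the sections $\{y:(u,y)\in S\}$, $S\in\mathcal F$, under $\beta^R$. Let $L_u$ contain each coordinate $j$ for which some indicator $\phi$ in this net has $\mathrm{Inf}_j(\phi^{\le J})\ge\tau/8$. The influences of $\phi^{\le J}$ sum to at most $J$, so $|L_u|$ is at most a constant $L_0$.

The square root of $\mathrm{Inf}_j(\phi^{\le J})$ is a seminorm of $\phi$ bounded by $\|\phi\|_2$. Hence $L_u$ contains every $j$ with $\mathrm{Inf}_j(\mathbf 1_S(u,\cdot)^{\le J})\ge\tau/2$ for any $S\in\mathcal F$.

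Label an influential $w$ by a witnessing coordinate $i$. By convexity,
$$\tau<\mathbb E_{(u,\pi)\mid w}\,\mathrm{Inf}_{\pi(i)}\big(\mathbf 1_S(u,\cdot)^{\le J}\big).$$
So $\pi(i)\in L_u$ with probability at least $\tau/2$ given $w$. Labelling each $u$ uniformly from $L_u$, when this set is nonempty, shows that the game has value at least $\Pr[w\text{ is influential}]\cdot\tau/(2L_0)$. With $\delta=\varepsilon\tau/(2L_0)$, the influential vertices have probability at most $\varepsilon$.

*Step 3: the other vertices.* Fix a vertex $w$ that is not influential. Let $\chi^A,\chi^B$ be the vectors of nonconstant basis functions on $\Omega_A,\Omega_B$. By Lemma 2,
$$\mathbb E_{\mu_\sigma}[\chi^B(y)\mid x]=(P_0+\sigma P_1)\chi^A(x),\qquad\|P_0\|^2\le\tfrac34,\quad\|P_1\|\le c_1/K,$$
for some matrices $P_0,P_1$. Hence $\tilde h_S(Z)=\mathbb E_\sigma[\sigma\tilde f_S((P_0+\sigma P_1)Z)]$, where the matrices act separately on each of the $R$ coordinates.

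Put $m=\lfloor K^2/(56c_1^2)\rfloor$, which is $\Omega(K^2)$ when $c_2$ is large. Put $\Sigma=I-\frac87P_0P_0^\top\succeq I/7$, so that $8mP_1^\top\Sigma^{-1}P_1\preceq I$. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_m$. Independently in each of the $R$ coordinates, draw independent standard Gaussian vectors $U,V_0,\dots,V_m$ of the appropriate dimensions, and set
$$Y_i=\sqrt{8/7}\,P_0U+\Sigma^{1/2}V_i\qquad(i\in[m]),$$
$$Z=\sqrt{7/8}\,U+\sum_{i=1}^m\epsilon_iP_1^\top\Sigma^{-1/2}V_i+\big(\tfrac18I-mP_1^\top\Sigma^{-1}P_1\big)^{1/2}V_0.$$

Each $Y_i$ is standard Gaussian, and the tuple $(Y_1,\dots,Y_m)$ is independent of the signs. Given the signs, $Z$ is standard Gaussian, so $Z$ is also independent of them. Moreover, $\mathbb E[Y_i\mid Z,\epsilon]=(P_0+\epsilon_iP_1)Z$. Since $\tilde f_S$ is affine in each coordinate, we get $\tilde h_S(Z)=\mathbb E[\epsilon_i\tilde f_S(Y_i)\mid Z]$ for every $i$. Fact 4 and Jensen's inequality now give
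$$\mathbb E\max_S|h_S|\le\varepsilon+\mathbb E\max_S\Big|\frac1m\sum_{i=1}^m\epsilon_i\tilde f_S(Y_i)\Big|.\tag{6}$$

Let $\mathcal K$ be the convex hull of the vectors $(\mathbf 1_S(b))_{S\in\mathcal N_w}$ for $b\in B$. The vector $(\mathsf N_{1-\gamma}g_S(y))_S$ always lies in $\mathcal K$. So $(f_S(y))_S$ has expected $\ell_\infty$-distance at most $\varepsilon$ from $\mathcal K$. By Fact 4, the expected distance of $(\tilde f_S(Y_i))_S$ from $\mathcal K$ is at most $2\varepsilon$.

Replace each of these $m$ vectors in (6) by a nearest point of $\mathcal K$, at a total cost of $2\varepsilon$. The expectation over the signs is a convex function of the $m$ points. It is thus maximised at extreme points of $\mathcal K$, where Fact 1(b) bounds it by $O(\sqrt{d/m})$.

Combining (5), (6) and the errors from Steps 1 and 2 gives $\mathbb E[\sigma\mathbf 1_{S_a}(b)]\le6\varepsilon+O(\sqrt{d/m})=O(\sqrt d/K)$. □

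### A.5 Removing all violations

A *gadget assignment* of a bipartite signed graph gives each left vertex a value in $\Omega_A$ and each right vertex a value in $\Omega_B$. It satisfies a positive edge if the point lies in the interval, and a negative edge if it does not.

By Lemma 2(a,b), for every value and every sign there is a value on the other side that satisfies an edge of that sign. We fix one such choice for each value and sign, and call it the *extension rule*. A walk is *non-backtracking* if it never immediately reverses an edge. Edges on walks are counted with multiplicity.

**Lemma 5 (Spreading).** *Let $\lambda,L\ge1$ be integers and $\theta=1/(20\lambda)$. Suppose that a gadget assignment $\omega$ of a finite bipartite signed graph $G$ violates at most $\theta L$ edges on each non-backtracking walk of length $L$. Then some gadget assignment violates at most two edges on each non-backtracking walk of length at most $\lambda$.*

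*Proof.* We may assume that $G$ is connected. Let $T$ be its universal cover. This is a locally finite tree, $G$ is its quotient by the group of deck transformations, and non-backtracking walks in $G$ lift to paths in $T$. Lift the sides, the signs and $\omega$ to $T$. It suffices to construct a suitable assignment of $T$ that is invariant under deck transformations.

Contract all satisfied edges of $T$. This gives a tree $\mathcal T$, whose *nodes* are the maximal subtrees of $T$ without violated edges. Write $[u]$ for the node containing $u$. We view $\mathcal T$ as a metric space in which every edge is a segment of length $1$. By assumption,
$$d_{\mathcal T}([u],[v])\le\theta\,d_T(u,v)+L.\tag{7}$$

For each node $C$, let $\omega_C$ agree with $\omega$ on $C$, and extend it outwards by the extension rule. Then $\omega_C$ satisfies *all* edges of $T$. We will choose a node $g(v)$ for each vertex $v$, and give $v$ the value $\omega_{g(v)}(v)$. An edge can then be violated only if $g$ differs on its ends.

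*A slowly varying map.* For a vertex $v$ of $T$ and a point $z\in\mathcal T$, put
$$\Psi_v(z)=\max_{u}\big(d_{\mathcal T}(z,[u])-2\theta\,d_T(u,v)\big).$$
By (7), a term with $d_T(u,v)>L/\theta$ is smaller than the term for $u=v$. So the maximum is over a fixed finite set, and $\Psi_v$ attains its minimum at a point $f(v)$ of the finite subtree spanned by the corresponding nodes. We claim that
$$\Psi_v(z)=\Psi_v(f(v))+d_{\mathcal T}(z,f(v))\qquad\text{for all }z.\tag{8}$$
Let $z\neq f(v)$. For some $u$ attaining the maximum at $f(v)$, the path from $z$ to $[u]$ passes through $f(v)$. Otherwise, a small step from $f(v)$ towards $z$ would decrease $\Psi_v$. This gives "$\ge$" in (8), and "$\le$" holds because $\Psi_v$ is $1$-Lipschitz. In particular, the minimiser $f(v)$ is unique.

For adjacent $v,v'$ we have $|\Psi_v-\Psi_{v'}|\le2\theta$ everywhere. Adding (8) for $v$ at $f(v')$ and for $v'$ at $f(v)$ gives $d_{\mathcal T}(f(v),f(v'))\le2\theta$. Hence vertices at distance at most $\lambda$ have images at distance at most $1/10$.

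*Rounding to nodes.* If $f(v)$ is a node, set $g(v)=f(v)$. Otherwise $f(v)$ lies inside an edge $e$ of $\mathcal T$. This is a violated edge of $T$; let $o_e$ be its end on the left side. Let $v^\uparrow$ be the first vertex on the path from $v$ to $o_e$ whose distance to $o_e$ is divisible by $\lambda$. Let $g(v)$ be the end of $e$ nearest to $f(v^\uparrow)$, preferring $[o_e]$ in a tie. All these definitions commute with deck transformations, so the assignment $v\mapsto\omega_{g(v)}(v)$ is invariant.

Since $d_T(v,v^\uparrow)<\lambda$, we have $g(v)=C$ whenever $f(v)$ is at distance less than $2/5$ from a node $C$.

Now take a path in $T$ of length at most $\lambda$. If $f$ maps one of its vertices to within $1/4$ of a node, then $g$ is constant on the path. Otherwise, $f$ maps all its vertices into the interior of a single edge $e$. Root $T$ at $o_e$. Along the path, $v^\uparrow$ changes only on edges between depths $j\lambda-1$ and $j\lambda$, for integers $j$. The path first ascends and then descends, and each part contains at most one such edge. Thus $g$ changes at most twice. □

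**Lemma 6 (Repair).** *Suppose that a gadget assignment of $G$ violates at most two edges on each non-backtracking walk of length at most $6N$, where $N=|\Omega_B|$. Then all edges of $G$ can be satisfied with at most $36N^2$ distinct intervals.*

*Proof.* Give each edge $\{a,b\}$ a rank. Positive edges have rank $2$. A negative edge has rank $1$ if the point of $b$ lies to the left of the interval of $a$, and rank $3$ otherwise.

Form a digraph on the right vertices, with an arc $b\to b'$ *via $a$* whenever $\{a,b\}$ has smaller rank than $\{a,b'\}$. If both edges are satisfied, the point of $b$ lies strictly to the left of that of $b'$.

Suppose that there is a directed walk with $6N$ arcs. At most two consecutive arcs are via the same $a$, and two such arcs can be merged into one. We obtain a directed walk with $3N$ arcs in which consecutive arcs are via different vertices. It corresponds to a non-backtracking walk of length $6N$ in $G$, so at most two of its arcs use a violated edge. The other arcs form at most three runs along which the points strictly increase. Each run has at most $N-1$ arcs. The total is at most $3N-1$, a contradiction.

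Hence the length $h(b)$ of a longest directed walk ending at $b$ lies in $\{0,\dots,6N-1\}$, and $h$ strictly increases along arcs. Let $N^+(a)$ be the set of positive neighbours of $a$, and put
$$I_b=\big[h(b),\,h(b)+\tfrac12\big],\qquad I_a=\Big[\min_{b\in N^+(a)}h(b),\ \max_{b\in N^+(a)}h(b)+\tfrac12\Big].$$
If $N^+(a)$ is empty, put $I_a=[-1,-\frac12]$.

All positive edges are satisfied. A negative neighbour of $a$ has smaller $h$ than all of $N^+(a)$ or larger $h$ than all of $N^+(a)$, according to its rank. So all negative edges are satisfied too. We used at most $\binom{6N+1}2+1\le36N^2$ intervals. □

### A.6 Proof of Theorem 2

*Parameters.* Let $K$ be largest with $36N^2\le k$, so that $K=\Theta(\log k)$. Put $\lambda=6N$, $\theta=1/(20\lambda)$ and $D=\lfloor\Delta/2\rfloor$. By taking $C_s$ large, we may assume $K\ge c_2$ and $D\ge100$. Choose a rational $\kappa>0$ with
$$2D^3\kappa^{\theta/2}\le1/40,$$
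and put $\gamma=\kappa/2$.

In a fixed $s$-model, the predictions of a left vertex on $j$ given right vertices are determined by the signs of $sj$ linear functions of $s^2$ variables. By Fact 2, the sets $S_a$ therefore have VC dimension at most some $d=d(s)$. Take $\delta$ from Lemma 4 for $d,K,\gamma$. Apply Lemma 1 with parameters $\kappa/2$ and $\delta$, and build $\mathcal G$ as in Appendix A.4. Let $n_0$ be its number of vertices.

*Sampling.* Choose a polynomially bounded $n\ge(2Dn_0)^2$ that is a multiple of the common denominator of the edge probabilities. Replace each vertex $v$ of $\mathcal G$ by $n\Pr[v]$ copies, and let an edge choose uniform copies of its ends. The resulting weighted graph $\mathcal G'$ has $n$ vertices on each side, with uniform marginals.

Draw $Dn$ independent edges from $\mathcal G'$, and put $L=\lceil\frac12\log_Dn\rceil$. Delete all edges on cycles of length at most $L$, including parallel edges, and all edges at vertices of degree above $\Delta$. What remains is the simple signed graph $G$.

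*Few edges are deleted.* Let $P$ be the transition matrix of the random walk on $\mathcal G'$. It is symmetric and stochastic and has rank at most $n_0$, so $\operatorname{tr}P^j\le n_0$. The expected number of sampled edges on cycles of length $j$ is at most $D^j\operatorname{tr}P^j$. Summing over $j\le L$ gives at most $2n_0D^L\le2n_0D\sqrt n\le n$.

By Chebyshev's inequality, a given end of a given sampled edge has degree above $\Delta$ with probability at most $1/D$. So the expected deleted fraction is at most $3/D$. With probability at least $9/10$, at most a $30/D$-fraction is deleted, and in particular $E\neq\emptyset$.

*Completeness.* Take the labelling from Lemma 1. If $w$ has label $i$, give $(w,x)$ and all its copies the value $x_i$, and do the same on the right side. An edge is violated only if its game edge is violated or its coordinate $i$ was drawn from $\nu$.

Given $w$, the string $x$ is independent of the game edge and of the choice of noisy coordinates. Given $u$, the string $y^\pi$ is independent of the game edge. We keep the blame from Lemma 1, and blame noise on the left end. This shows that the violated edges of $\mathcal G'$ are $\kappa$-light.

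Consider a stationary random walk of length $L$ on $\mathcal G'$. Given the past, the next edge is blamed on its starting vertex with probability at most $\kappa$. By reversibility, the same holds for the reversed walk. So the walk has at least $\theta L$ violated edges with probability at most $2\cdot2^L\kappa^{\theta L/2}$.

A fixed ordered list of $L$ distinct samples forms such a walk with probability at most $2n\cdot n^{-L}$ times this bound. There are at most $(Dn)^L$ lists, and $n\le D^{2L}$. The expected number of sampled paths of length $L$ with at least $\theta L$ violated edges is therefore at most
$$4nD^L2^L\kappa^{\theta L/2}\le4\big(2D^3\kappa^{\theta/2}\big)^L\le\tfrac1{10}.$$

Since $G$ has girth above $L$, its non-backtracking walks of length $L$ are paths. So with probability at least $9/10$, Lemma 5 applies, and Lemma 6 then gives $\mathsf{OPT}_k(G)=|E|$.

*Soundness.* Take any $s$-model on the $2n$ vertices. Choosing one uniform copy of each vertex of $\mathcal G$ gives an $s$-model of $\mathcal G$, whose expected agreement probability equals that of the original model on $\mathcal G'$. By Lemma 4, this probability is at most $1/2+O_s(1/\log k)$.

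View each $s$-model as the set of signed pairs with which it agrees. A model is described by $2ns^2$ real variables and one of $2^{3^s}$ functions $\Phi$. Its predictions on $j$ pairs depend on the signs of $sj$ quadratic polynomials. If $j\ge2ns$ signed pairs are shattered, then Fact 2 gives
$$2^j\le2^{3^s}\Big(\frac{50j}{ns}\Big)^{2ns^2},$$
so $j=O_s(n)$. This family thus has VC dimension $O_s(n)$.

By Fact 1(b) and Markov's inequality, with probability at least $9/10$, every $s$-model agrees with at most a $\big(1/2+O_s(1/\log k+1/\sqrt D)\big)$-fraction of the $Dn$ samples. Deleting at most a $30/D$-fraction of the samples raises this fraction by $O(1/D)$.

In each of the two cases, the required events hold together with probability at least $4/5$. Choosing $C_s$ sufficiently large completes the proof. □
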